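\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\YY}{{\mathbb Y}}
\newcommand{\half}{\tfrac12}
\newcommand{\XX}{{\sf X}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\pf}{\medskip\noindent{\sc Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Least-action filtering at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rogers showed that the Euler maximum-likelihood estimate of the hidden part of a diffusion converges to a least-action path, provided that the observation is replaced by a fixed $C^1$ curve and that the least-action path is unique. We treat the actual diffusion observation, sampled with a step $h\downarrow0$. The noise may be correlated and state-dependent, as long as the covariance of the observation does not involve the hidden state. The renormalized minimum then converges at rate $h^{1/2}$ to the minimum of a rough action. Under an observability condition, with no convexity or smallness assumption, we prove that the limiting path is almost surely unique and non-degenerate. The estimates converge to it at rate $h^{1/2}$, and a limit law for the error shows that this rate is exact. The limit is in general not the one found by first interpolating the data. When the covariance of the observation does involve the hidden state, we identify the leading-order behaviour of the estimate and show that the convergence theorem can fail.
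\end{abstract}

\section{Introduction.}

Let $Z=[X;Y]$ be a diffusion of which only $Y$ is seen, at the times $0,h,2h,\dots,T$. One way to estimate $X$ is to maximize the Euler likelihood over the hidden values. Rogers \cite[Theorem 1]{R} proved that the maximizer converges, as $h\downarrow0$, to the minimizer of an action integral. In that theorem the data are taken on a grid which is \emph{not} refined, and are interpolated to a fixed $C^1$ curve. The minimizer of the action is \emph{assumed} to be unique. Our aim is to find the limit when the data really are those of the diffusion at step $h$, to prove uniqueness, and to determine the size of the error.

There are three difficulties. The action of a diffusion path is infinite. The optimal hidden path depends on the future of $Y$, so It\^o estimates do not apply to it. Finally, the problem is not convex, so closeness of the minimum values says little about the minimizers.

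The first difficulty is met by subtracting a term which does not involve the hidden path, and reading what is left as a rough integral. This leads to the main result, Theorem \ref{main} of Section \ref{S2}. For the second we use the shooting equations of Section \ref{S3}. Their solution from any fixed starting point is adapted, so all the anticipation is carried by one finite-dimensional parameter. For the third we show in Section \ref{S4} that the randomness of the observation rules out both ties and degenerate critical points. Section \ref{S5} gives the limit law of the error. Section \ref{S6} deals with observations whose covariance depends on $X$, and Section \ref{S7} concludes.

Estimation by minimum energy goes back to Mortensen \cite{Mo}. Zeitouni and Dembo \cite{ZD} studied the Onsager--Machlup version for continuous observations with independent noise. Dutra, Teixeira and Aguirre \cite{DTA} found the limits of discretized path estimators for a fixed set of measurements. For the action with fixed endpoints and no observation, rates were proved by Hong, Jin and Sheng \cite{HJS}; see also \cite{LLDG}. The sharpest result we know for state-dependent noise is that of Jin \cite{Jin}: order $h$ for the minimum, and for the minimizer if uniqueness and quadratic growth are assumed. These discretization results do not involve a rough observation. Rough paths were applied to filtering with correlated noise in \cite{CDFO}, to optimal control in \cite{DFG}, and to the Euler scheme for initial-value problems in \cite{AKLP}. Other borrowed ideas are credited where they are used.

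\section{The setting.}\label{S2}

Let $X$ take values in $\R^n$ and $Y$ in $\R^s$, and let
\[
dZ_t=\sigma(t,Z_t)\,dW_t+\mu(t,Z_t)\,dt ,
\]
with $Y_0$ fixed and $X_0$ independent of $W$. Throughout, $\sigma$, $\sigma^{-1}$ and $\mu=[\mu_x;\mu_y]$ are in $C_b^\infty(\R\times\R^{n+s})$. The negative log prior $\varphi$ is smooth, and $\varphi(x)\to\infty$ as $|x|\to\infty$. Put $h=T/N$, $t_j=jh$ and $z_j=[x_j;Y_{t_j}]$, and write $\Delta$ for the forward difference. The functional of \cite{R} is
\begin{equation}\label{LL}
-\lambda_N(x|Y)=\varphi(x_0)+\frac1{2h}\sum_{j=0}^{N-1}
\bigl|\sigma(t_j,z_j)^{-1}\bigl(\Delta z_j-h\mu(t_j,z_j)\bigr)\bigr|^2 .
\end{equation}
Let $x^N$ denote any minimizer, chosen measurably.

Partition $a=\sigma\sigma^T$ into blocks, and define
\begin{gather*}
R=a_{yy},\quad G=a_{xy}R^{-1},\quad S=a_{xx}-Ga_{yx},\quad \Sigma=S^{1/2},\quad \rho=R^{1/2},\\
b=\mu_x-G\mu_y,\qquad c=-R^{-1}\mu_y,\qquad \ell=\half\mu_y\cdot R^{-1}\mu_y .
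\end{gather*}
All of these are in $C^\infty_b$, as are $R^{-1}$ and $S^{-1}$. Until Section \ref{S6} we assume
\begin{itemize}
\item[(R)] $R=R(t,y)$ does not depend on $x$.
\end{itemize}
Parametrize a discrete path by $\xi=x_0$ and by $u_0,\dots,u_{N-1}$, where
\begin{equation}\label{xN}
\Delta x_j=h(b+\Sigma u_j)+G\,\Delta Y_j .
\end{equation}
Here, and in all such sums and recursions, coefficients are evaluated at $(t_j,z_j)$. Since $|\sigma^{-1}v|^2=|\Sigma^{-1}(v_x-Gv_y)|^2+v_y\cdot R^{-1}v_y$, we have
\begin{align}
-\lambda_N(x|Y)&=\frac1{2h}\sum_j\Delta Y_j\cdot R^{-1}\Delta Y_j+J_N(\xi,u),\label{split}\\
J_N(\xi,u)&=\varphi(\xi)+\sum_j\bigl\{h(\half|u_j|^2+\ell)+c\cdot\Delta Y_j\bigr\}.\nonumber
\end{align}
Under (R) the first term of \eqref{split} does not involve $x$. We drop it, and set $V_N=\min J_N$.

For $\xi\in\R^n$ and $u\in L^2([0,T];\R^n)$, the continuous analogue is
\begin{align}
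dx_t&=(b+\Sigma u_t)\,dt+G\,dY_t,\qquad x_0=\xi,\label{state}\\
J(\xi,u)&=\varphi(\xi)+\int_0^T(\half|u_t|^2+\ell)\,dt+\int_0^Tc\cdot dY_t ,\label{action}
\end{align}
with coefficients evaluated at $(t,x_t,Y_t)$. The integrals are rough integrals against the It\^o lift of $Y$. They are therefore defined for all $(\xi,u)$ outside a single null set, and no adaptedness is required. Let $V=\inf J$. The path $x$ belonging to a minimizer of $J$ is called a \emph{least-action path}.

To state the observability condition, write $w_t=[t;Y_t]$. The indices $k,l$ run over $1,\dots,s$, the index $m$ runs over $0,\dots,s$, and repeated indices are summed. Let $G_k$ be the $k$th column of $G$, and let $D_l=\partial_{y^l}+G_l\cdot\partial_x$. Define functions of $(w,x,p)$, where $p\in\R^n$, by
\begin{equation}\label{Ham}
\begin{aligned}
H_k&=p\cdot G_k-c_k, &\qquad M_{lk}&=D_lH_k,\\
K&=\half p\cdot Sp+p\cdot b-\ell, & H_0&=K-\half R^{kl}M_{lk},
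\end{aligned}
\end{equation}
where $R^{kl}$ are the entries of $R$. Put
\[
L_m=\partial_{w^m}+\partial_pH_m\cdot\partial_x-\partial_xH_m\cdot\partial_p,
\qquad F_{ml}=L_mH_l-\partial_{y^l}H_m .
\]
Let $\cO$ consist of $H_1,\dots,H_s$ and all the functions $L_{m_1}\cdots L_{m_i}F_{ml}$, $i\ge0$. Call a family of smooth functions on $\R^n$ \emph{separating} if it separates points and its gradients span $\R^n$ at each point. The condition is
\begin{itemize}
\item[(O)] for each $y$, the family $\{x\mapsto f(T,y,x,0):f\in\cO\}$ is separating.
\end{itemize}
It holds, for instance, if each $\mu_y(T,\cdot,y)$ is an injective immersion. For the classical filtering model it follows from differential observability of the noiseless system, which allows $s<n$. See Proposition \ref{obs}.

\begin{theorem}\label{main}
Assume {\rm(R)}.
\begin{itemize}
\item[(i)] Almost surely $J$ attains its minimum, and every subsequence of the linearly interpolated $x^N$ has a further subsequence converging uniformly to a least-action path. Moreover
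\[
|V_N-V|=O_P(h^{1/2}).
\]
\item[(ii)] Assume also {\rm(O)}. Almost surely the least-action path $x^*$ is unique, $x^N$ is unique for all large $N$, and $x^N\to x^*$ uniformly. Moreover
\[
\max_{0\le j\le N}|x^N_j-x^*_{t_j}|=O_P(h^{1/2}).
\]
\end{itemize}
Both errors are also almost surely $o(h^\beta)$ for every $\beta<\half$.
\end{theorem}

\pf See Appendix \ref{app}. The proof uses Theorems \ref{shoot} and \ref{unique} below.

\medskip\noindent{\sc Remarks.}
(i) Both rates are exact (Example 2), and (R) cannot be dropped (Example 3). Some condition such as (O) is needed for uniqueness: take $\sigma=I$, $\mu=0$, and a $\varphi$ with two global minima.

\noindent(ii) The price of a rough observation is condition (R), together with more smoothness than the $C^1_b$ of \cite{R}. We have not tried to minimize the number of derivatives.

\noindent(iii) As in \cite{R}, \eqref{LL} omits the determinant in the Gaussian density. Under (R), $-J_N$ is nevertheless the exact log posterior density of $(\xi,u)$ in the Euler model, up to a constant, because the Jacobian of \eqref{xN} cancels the factors $\det\Sigma^{-1}$. Compare \cite{DTA}.

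\medskip
All our statements are unaffected by an equivalent change of measure. By Girsanov's theorem we may therefore suppose that $Z$ has no drift, while keeping $\mu$ in the functionals. Under (R) we then have $dY=\rho(t,Y)\,dB$ for a Brownian motion $B$, so that $Y$ is a function of $B$. We use three standard facts about rough paths.

\begin{itemize}
\item[(F1)] Let $2<\kappa<3$ and $f\in C^3_b$. For a c\`adl\`ag rough path $\mathbf v$ of finite $\kappa$-variation, the equation $dz=f(z_-)\,d\mathbf v$ has a unique solution. On the set where $\mathbf v$ has norm at most $L$, the solution is Lipschitz in $(z_0,\mathbf v)$ in $\kappa$-variation, with a constant depending only on $\kappa$, $f$ and $L$. For a step path lifted by its left-point iterated sums, the solution is the Euler recursion. See \cite{FZ} and \cite[Theorem 2.2]{AKLP}.

\item[(F2)] An equation with $C^\infty_b$ vector fields and a continuous geometric rough driver generates a flow of diffeomorphisms. The solution is jointly smooth in the starting point and in translations of the driver by continuous paths of bounded variation. The derivatives solve the differentiated equations and are continuous in the driver. For a Stratonovich lift, the flow is almost surely the Stratonovich flow. See \cite[Chapters 10, 11, 17]{FV}.

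\item[(F3)] Almost surely the following holds for all paths $f$ controlled by $B$ and all continuous $f_0$: if $\int_0^\cdot f\circ dB+\int_0^\cdot f_0\,dt\equiv0$, then $f\equiv0$ and $f_0\equiv0$. See \cite[Chapter 6]{FH}.
\end{itemize}
The symbol $\circ$ denotes rough integration against the Stratonovich lift. By (F2), the identities of ordinary calculus extend to these integrals by smooth approximation. After a cut-off, (F2) applies near any non-exploding solution of an equation with smooth coefficients. Since $\rho$ is invertible, (F3) shows that $\int_0^\cdot f_m\circ dw^m\equiv0$ forces $f_m\equiv0$ for all $m$, when the $f_m$ are controlled.

\section{Finding the limiting path.}\label{S3}

For a function $H(w,x,p)$, let
\[
\XX_H=[\,\partial_pH\,;\,-\partial_xH\,;\,p\cdot\partial_pH-H\,],
\]
a vector field in the variable $\gamma=[x;p;A]\in\R^{2n+1}$. A \emph{characteristic} is a solution on $[0,T]$ of
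\begin{equation}\label{char}
d\gamma_t=\XX_{H_m}(w_t,\gamma_t)\circ dw^m_t .
\end{equation}
We write $\gamma_t(\xi)=[x_t(\xi);p_t(\xi);A_t(\xi)]$ for the characteristic started from
\[
\gamma_0(\xi)=[\xi;\nabla\varphi(\xi);\varphi(\xi)] .
\]
It exists for $\xi$ in a random open set.

\begin{theorem}\label{shoot}
Assume {\rm(R)}. Almost surely the following hold. Whenever $\gamma(\xi)$ exists, $x(\xi)$ solves \eqref{state} with $u=\Sigma p(\xi)$, and $J(\xi,u)=A_T(\xi)$. Every minimizer of $J$ is of this form, and satisfies
\[
\boxed{\;\begin{gathered}
p_0=\nabla\varphi(x_0),\\
dx=\partial_pH_m\circ dw^m,\qquad dp=-\partial_xH_m\circ dw^m,\\
p_T=0 .
\end{gathered}\;}
\]
\end{theorem}

\pf The second levels of the Stratonovich and It\^o lifts differ by $\half\int R\,dt$. We may therefore replace $dY$ by $\circ\,dY$ in \eqref{state} and \eqref{action}, pathwise, if we also replace $b$ and $\ell$ by
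\[
\tilde b=b-\half R^{kl}D_lG_k,\qquad \tilde\ell=\ell-\half R^{kl}D_lc_k .
\]
Now $H_0=\half p\cdot Sp+p\cdot\tilde b-\tilde\ell$. So \eqref{char} gives $dx=(\tilde b+Sp)\,dt+G\circ dY$ and $dA=(\half p\cdot Sp+\tilde\ell)\,dt+c\circ dY$, which is the first assertion.

Let $(\xi,u)$ be a minimizer, with path $x$, and let $p$ solve the linear backward equation
\[
dp=-\partial_x\{p\cdot(\tilde b+\Sigma u)-\tilde\ell\}\,dt-\partial_xH_k\circ dY^k,\qquad p_T=0 .
\]
A variation $(\delta\xi,\delta u)$ produces a variation $\delta x$ which solves the linearized state equation. The product rule gives
\[
d(p\cdot\delta x)=(p\cdot\Sigma\,\delta u+\partial_x\tilde\ell\cdot\delta x)\,dt+(\partial_xc_k\cdot\delta x)\circ dY^k .
\]
Hence $\delta J=(\nabla\varphi(\xi)-p_0)\cdot\delta\xi+\int_0^T(u-\Sigma p)\cdot\delta u\,dt$. It follows that $p_0=\nabla\varphi(\xi)$ and $u=\Sigma p$. At $u=\Sigma p$ we have $\partial_x(p\cdot\Sigma u)=\partial_x(\half p\cdot Sp)$, so $(x,p)$ solves the stated system.\eop

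\noindent{\sc Remarks.}
(i) This is the maximum principle, as in \cite{DFG}, for a stochastic Hamiltonian system in the sense of Bismut \cite{Bi}.

\noindent(ii) There is a discrete counterpart. Put $\cH_j=hK+H_k\Delta Y^k_j$, with $w=w_{t_j}$. The $j$th summand of $J_N$ equals $\max_p\{p\cdot\Delta x_j-\cH_j(x_j,p)\}$, and the maximum is attained at $p_{j+1}=\Sigma^{-1}u_j$. Differentiating in $x_0,\dots,x_N$ shows that every discrete minimizer satisfies
\begin{equation}\label{symp}
\Delta x_j=\partial_p\cH_j(x_j,p_{j+1}),\qquad \Delta p_j=-\partial_x\cH_j(x_j,p_{j+1}),
\end{equation}
with $p_0=\nabla\varphi(x_0)$ and $p_N=0$. This is the symplectic Euler scheme.

\noindent(iii) For a $C^1$ observation, the Euler--Lagrange equation of \cite{R} is the boxed system with $K$ in place of $H_0$. The correction $-\half R^{kl}M_{lk}$ is thus lost if the data are interpolated first. The next example shows that this matters.

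\medskip\noindent{\bf Example 1.}
Take $n=s=1$, $\mu=0$, $\varphi(x)=\half x^2$ and $\sigma=\bigl(\begin{smallmatrix}1&\sin y\\0&1\end{smallmatrix}\bigr)$. The optimum is $\xi=0$, $u=0$, so $x^N$ converges to the It\^o integral $x_t^*=\int_0^t\sin Y\,dY$. For any $C^1$ interpolation $y$ of the data, the least-action path of \cite{R} is $\cos y_0-\cos y_t$. At the observation times this differs from $x^*_t$ by $\half\int_0^t\cos Y_\tau\,d\tau$, however fine the sampling.

\section{Uniqueness of the least-action path.}\label{S4}

\begin{theorem}\label{unique}
Assume {\rm(R)} and {\rm(O)}. Almost surely:
\begin{itemize}
\item[(i)] $J$ has at most one minimizer;
\item[(ii)] the matrix $\partial_\xi p_T(\xi)$ is invertible at every $\xi$ with $p_T(\xi)=0$.
\end{itemize}
\end{theorem}

Breaking ties by a Gaussian perturbation is a familiar idea; see \cite[Lemma 2.6]{KiP} for Gaussian processes and \cite{IK} for randomly forced Lagrangian systems. Here the noise enters the action non-linearly, and it reaches some directions only through the operators $L_m$. We handle these by iterating (F3), as in the rough-path proof of H\"ormander's theorem \cite{FH}.

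\medskip\noindent{\sc Proof of Theorem \ref{unique}.}
Regard $(w,\gamma)$ as the solution of one equation driven by time and the geometric rough path $\mathbf B$. Fix smooth paths $g_1,g_2,\dots$ which start at $0$ and whose derivatives are dense in $L^2([0,T];\R^s)$. Write $\mathbf B+\theta g$ for the translate of $\mathbf B$ by $\theta g$.

\medskip\noindent{\it Step 1: the first variation.}
Vary both the starting point $\gamma_0\in\R^{2n+1}$ and the driver, and let $\delta y$ be the resulting variation of $Y$, so that $\delta y_0=0$. We have $dA=p\circ dx-H_m\circ dw^m$, and $dH_l=L_mH_l\circ dw^m$ along a characteristic. Integrate by parts in $\int p\circ d\delta x$ and $\int H_l\circ d\delta y^l$. The integrals containing $\delta x$ and $\delta p$ cancel by \eqref{char}, leaving
\begin{equation}\label{var}
\bigl[\delta A-p\cdot\delta x\bigr]_0^T=-H_l(T)\,\delta y^l_T+\int_0^TF_{ml}\,\delta y^l\circ dw^m .
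\end{equation}
Here $f(t)$ stands for $f(w_t,x_t,p_t)$. For translation in the direction $g$ we have $\delta y_t=\Phi_t\int_0^t\Phi_\tau^{-1}\rho(w_\tau)\dot g_\tau\,d\tau$, where $\Phi$ is the Jacobian of the flow of $Y$. Call the right side of \eqref{var} $I_g$ in this case. If $\Phi^l$ denotes the $l$th row of $\Phi$, one more integration by parts gives
\begin{equation}\label{eta}
I_g=\int_0^T\eta_t\Phi_t^{-1}\rho(w_t)\dot g_t\,dt,\qquad
\eta_t=-H_l(T)\Phi^l_T+\int_t^TF_{ml}\Phi^l\circ dw^m .
\end{equation}

\medskip\noindent{\it Step 2: what the variations detect.}
Let $\cD$ denote either the difference between two characteristics, or the derivative along one characteristic with respect to $\gamma_0$ in some direction. In both cases the driver is held fixed, so $\cD$ does not act on $w$ or $\Phi$. We claim that, on the event in (F3),
\begin{equation}\label{claim}
\cD I_{g_i}=0\ \text{ for all } i\quad\Longrightarrow\quad \cD f(T)=0\ \text{ for all } f\in\cO .
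\end{equation}
By \eqref{eta}, the hypothesis gives $\cD\eta\equiv0$. Taking $t=T$ gives $\cD H_l(T)=0$, because $\Phi_T$ is invertible. Then (F3) gives $(\cD F_{ml})\Phi^l\equiv0$, and so $\cD F_{ml}\equiv0$. For any smooth $f$ we have $d(\cD f)=\cD(L_mf)\circ dw^m$. By (F3) again, $\cD f\equiv0$ implies $\cD(L_mf)\equiv0$. The claim follows by induction.

\medskip\noindent{\it Step 3: a criterion for null sets.}
Let $\cal B$ be an analytic subset of the Polish space of geometric rough paths, and fix $i$. Suppose that for every $\mathbf B$ the set
\[
\{\theta\in\R^i:\mathbf B+\theta_1g_1+\dots+\theta_ig_i\in{\cal B}\}
\]
is Lebesgue null. Analytic sets are universally measurable, so by Fubini's theorem some fixed translate of the Brownian rough path almost surely avoids $\cal B$. By the Cameron--Martin theorem, $\cal B$ has probability zero.

The sets used below are projections of Borel sets, and hence analytic. Indeed $\gamma_T(\xi)$ and its derivatives are continuous on an open set of pairs $(\xi,\mathbf B)$, and $v(\mathbf B)=\inf_\xi A_T(\xi)\in[-\infty,\infty]$ is upper semicontinuous.

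\medskip\noindent{\it Step 4: proof of (i).}
Fix $g=g_i$. Let $\cal B$ be the set of $\mathbf B$ for which $v(\mathbf B)$ is attained at two points where the derivatives of $A_T$ in the direction $g$ differ. Suppose $\mathbf B+\theta_0g\in\cal B$, and choose a rational $q$ strictly between the two derivatives. Near $\theta_0$, the function $v(\mathbf B+\theta g)$ lies below both of the corresponding values of $A_T$, with equality at $\theta_0$. Hence $v(\mathbf B+\theta g)-q\theta$ has a strict local maximum at $\theta_0$. A function on $\R$ has at most countably many strict local maxima. So there are at most countably many such $\theta_0$, and Step 3, with the single direction $g$, shows that $\cal B$ is null.

Now take two minimizers of $J$. By Theorem \ref{shoot} they are given by characteristics which attain $v(\mathbf B)$ and have $p_T=0$. By \eqref{var}, the derivative of $A_T$ in the direction $g_i$ is $I_{g_i}$ for each of them. Outside a null set, these derivatives agree for every $i$. By \eqref{claim} and (O), the two characteristics have the same $x_T$. They also have the same $p_T$, so they coincide by backward uniqueness.

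\medskip\noindent{\it Step 5: proof of (ii).}
Suppose $p_T(\xi)=0$. We first show that, on the event in (F3), the derivatives of $p_T$ in the directions $g_i$ span $\R^n$. Let $e\in\R^n$ be orthogonal to all of them. The map $\gamma_0\mapsto\gamma_T$ is a local diffeomorphism, so there is a direction of differentiation $\cD$ at $\gamma_0(\xi)$ with $\cD x_T=e$ and $\cD p_T=0$. For the driver $\mathbf B+\theta g_i$, and for all nearby starting points, \eqref{var} gives
\[
\cD A_T=p_T\cdot\cD x_T+\cD A_0-p_0\cdot\cD x_0,\qquad
\partial_\theta A_T=p_T\cdot\partial_\theta x_T+I_{g_i}.
\]
Equality of the mixed derivatives yields
\[
\cD I_{g_i}=\partial_\theta p_T\cdot\cD x_T-\cD p_T\cdot\partial_\theta x_T=e\cdot\partial_\theta p_T=0 .
\]
By \eqref{claim}, $e\cdot\partial_xf(T,Y_T,x_T,0)=0$ for all $f\in\cO$. So $e=0$ by (O).

Let ${\cal B}_i$ be the set of $\mathbf B$ for which there is a $\xi$ such that $p_T(\xi)=0$, $\partial_\xi p_T(\xi)$ is singular, and the derivatives of $p_T(\xi)$ in the directions $g_1,\dots,g_i$ span $\R^n$. It remains to show that each ${\cal B}_i$ is null. Fix $\mathbf B$, and translate it by $\theta_1g_1+\dots+\theta_ig_i$. The pairs $(\xi,\theta)$ at which $p_T=0$ and $\partial_\theta p_T$ is onto form a smooth $i$-dimensional manifold. A point of this manifold where $\partial_\xi p_T$ is singular is a critical point of the projection to $\theta$. By Sard's theorem the corresponding values of $\theta$ form a null set, and Step 3 applies.\eop

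\begin{proposition}\label{obs}
Under {\rm(R)}, each of the following implies {\rm(O)}.
\begin{itemize}
\item[(a)] For each $y$, the map $\mu_y(T,\cdot,y)$ is an injective immersion.
\item[(b)] We have $a_{xy}=0$, the coefficients do not depend on $y$, and the components of $(\partial_t+\mu_x\cdot\partial_x)^i\mu_y$, $i\ge0$, form a separating family at $t=T$.
\end{itemize}
\end{proposition}

\pf For (a), note that $H_k=(R^{-1}\mu_y)_k$ at $p=0$. In case (b) this identity holds for all $p$. Moreover $M=0$, $F_{ml}=L_mH_l$ and $\ell=\half R^{kl}H_kH_l$. The algebra generated by $\cO$ and the smooth functions of $t$ therefore contains the components of $\mu_y$, and is stable under every $L_m$. So it is stable under $L_0+R^{kl}H_kL_l$. On functions independent of $y$, this operator is
\[
\partial_t+(Sp+\mu_x)\cdot\partial_x-\partial_x(\half p\cdot Sp+p\cdot\mu_x)\cdot\partial_p ,
\]
which at $p=0$ reduces to $\partial_t+\mu_x\cdot\partial_x$. The restriction of the algebra to $t=T$, $p=0$ is thus separating, and hence so are its generators.\eop

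\section{Analysis of the error.}\label{S5}

Let $W'$ be an $s\times s$ matrix of independent Brownian motions, independent of $Z$, and set $d\cN=2^{-1/2}\rho(w)\,dW'\rho(w)$. Given $Z$, integrals against $\cN$ are Wiener integrals, so their integrands may depend on the whole path of $Y$.

Let $\gamma^*=\gamma(\xi^*)$ be the optimal characteristic, and let $\Xi_t$ be the Jacobian of $\gamma_0\mapsto\gamma_t$ along it. With coefficients evaluated along $\gamma^*$, define
\begin{equation}\label{zeta}
\zeta_t=\Xi_t\Bigl\{\partial_\xi\gamma_0(\xi^*)\,\hat\xi-\int_0^t\Xi_\tau^{-1}\XX_{M_{lk}}\,d\cN^{lk}_\tau\Bigr\}.
\end{equation}
Here $\hat\xi\in\R^n$ is chosen so that the $p$-component of $\zeta_T$ vanishes. By Theorem \ref{unique}(ii) there is exactly one such choice. Given $Z$, the process $\zeta$ is centred Gaussian. Write $\zeta^x$ for its $x$-component.

\begin{theorem}\label{clt}
Assume {\rm(R)} and {\rm(O)}. The step process $h^{-1/2}(x^N_j-x^*_{t_j})$, $j=\lfloor t/h\rfloor$, converges stably in law to $\zeta^x$. Jointly with this,
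\[
h^{-1/2}(V_N-V)\longrightarrow\int_0^TM_{lk}\,d\cN^{lk}.
\]
Given $Z$, the last limit is centred normal with variance $\half\int_0^T|\rho M\rho|^2dt$, where $|\cdot|$ is the Frobenius norm.
\end{theorem}

For initial-value problems, limit laws for the error are known for the Euler scheme \cite{JP} and for symplectic schemes \cite{CCHM}. We use the following result, from \cite[Section 5]{JP} and \cite{KuP}. Let $\cY^N_t=\int_0^t(Y_\tau-Y_{h\lfloor\tau/h\rfloor})\otimes dY_\tau$. For any finite collection of continuous adapted processes $f$, the processes $h^{-1/2}\int_0^\cdot f_{h\lfloor\tau/h\rfloor}\,d\cY^N_\tau$ converge jointly and stably in law to $\int_0^\cdot f\,d\cN$.

\medskip\noindent{\sc Proof of Theorem \ref{clt}.}
We use the notation of the Appendix. It suffices to work on $\Omega_r$, with the truncated scheme $\gamma^N(\xi)$ and flow $\gamma(\xi)$. Put ${\cal E}_N(\xi)=h^{-1/2}(\gamma^N_j(\xi)-\gamma_{t_j}(\xi))$, regarded as a step process. Apply Lemma \ref{scheme}(c) and the result just quoted. They show that ${\cal E}_N(\xi)$ converges stably, jointly for finitely many fixed $\xi$, to
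\[
{\cal E}(\xi)=\Xi(\xi)\int_0^\cdot\Xi_\tau(\xi)^{-1}e_{lk}(w_\tau,\gamma_\tau(\xi))\,d\cN^{lk}_\tau .
\]
Round $\xi^*$ to a point $\xi^\delta$ of a finite $\delta$-net of $\{|\xi|\le r\}$. Because the convergence is stable, ${\cal E}_N(\xi^\delta)\to{\cal E}(\xi^\delta)$. By Lemma \ref{scheme}(b),
\[
\|{\cal E}_N(\xi^*)-{\cal E}_N(\xi^\delta)\|_\infty\le\delta h^{-1/2}\varepsilon_N ,
\]
which is $O(\delta)$ in $L^1$, uniformly in $N$. The integrands defining $\cal E$ are continuous in $(\tau,\xi)$. So Doob's inequality, applied given $Z$, shows that ${\cal E}(\xi^\delta)\to{\cal E}(\xi^*)$ uniformly in probability as $\delta\to0$. Hence ${\cal E}_N(\xi^*)\to{\cal E}(\xi^*)$ stably.

Let $\xi_N=x_0^N$. By Theorem \ref{main}, $\xi_N-\xi^*=O_P(h^{1/2})$. Lemma \ref{scheme}(b) and Taylor's formula now give, uniformly in $j$,
\[
h^{-1/2}\bigl(\gamma^N_j(\xi_N)-\gamma^*_{t_j}\bigr)
={\cal E}_N(\xi^*)_{t_j}+\partial_\xi\gamma_{t_j}(\xi^*)\,h^{-1/2}(\xi_N-\xi^*)+O_P(h^{1/2}).
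\]
At $j=N$ the $p$-component of the left side is zero, and this determines $h^{-1/2}(\xi_N-\xi^*)$ up to $o_P(1)$. Since $e_{lk}=-\XX_{M_{lk}}$ along $\gamma^*$, the left side converges stably to $\zeta$.

At $j=N$ the $A$-component of the left side is $h^{-1/2}(V_N-V)$. By \eqref{var} with $\delta y=0$, applied on subintervals, the flow preserves the form $dA-p\cdot dx$. This form vanishes on the range of $\partial_\xi\gamma_0$, and takes the value $-M_{lk}$ on $\XX_{M_{lk}}$. As $p_T=0$, the $A$-component of $\zeta_T$ is $\int_0^TM_{lk}\,d\cN^{lk}$.\eop

\noindent{\bf Example 2.}
Take $n=s=1$, $\sigma=\bigl(\begin{smallmatrix}1&G\\0&1\end{smallmatrix}\bigr)$ with $G=2+\arctan y$, and $\mu=[0;\arctan x]$. Then (R) and (O) hold, and
\[
M=\frac{p}{1+y^2}+\frac{G}{1+x^2}.
\]
Since $p_T=0$, we have $M>0$ near $T$. So the limit of $h^{-1/2}(V_N-V)$ has positive conditional variance. For $0<t<T$, \eqref{zeta} expresses $\zeta^x_t$ as a Wiener integral over $\tau\in[0,T]$. Its kernel is continuous except for a jump at $\tau=t$, and the jump is non-zero because $\partial_pM>0$. Thus $\zeta^x_t\neq0$ almost surely. Both errors in Theorem \ref{main} are therefore of exact order $h^{1/2}$ in probability.

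\section{An extension.}\label{S6}

We now drop (R). The first term of \eqref{split} then depends on $x$, and is of order $1/h$. To allow for the determinant omitted from \eqref{LL}, take any $\Theta(t,x,y)\in C^1_b$ and put
\begin{align*}
\cJ_N(x)&=-2h\lambda_N(x|Y)+h\sum_j\Theta(t_j,z_j),\\
\Psi_t(x)&={\rm tr}\bigl(R(t,x,Y_t)^{-1}R(t,X_t,Y_t)\bigr)+\Theta(t,x,Y_t).
\end{align*}

\begin{theorem}\label{ext}
Let $\hat x^N$ minimize $\cJ_N$, and regard it as a step function. Then, in probability,
\[
\min\cJ_N\to\int_0^T\inf_x\Psi_t(x)\,dt,\qquad
\int_0^T\bigl\{\Psi_t(\hat x^N_t)-\inf_x\Psi_t(x)\bigr\}\,dt\to0 .
\]
\end{theorem}

\pf The identity \eqref{split} does not need (R). It gives, uniformly in $x$,
\begin{equation}\label{JN}
\cJ_N(x)=2h\varphi(x_0)+\sum_j|hu_j|^2+\sum_j\bigl(\Delta Y_j\cdot R^{-1}\Delta Y_j+h\Theta\bigr)+O_P(h^{1/2}).
\end{equation}
We claim that, for each constant $L$, the last sum equals $\int_0^T\Psi_t(x_t)\,dt+o_P(1)$ uniformly over paths with $\sum|\Delta x_j|^2\le L$.

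Let $\Upsilon_j=\Delta Y_j\Delta Y_j^T-hR(t_j,Z_{t_j})$. It is $O(h)$ in $L^2$, and its conditional mean given the past is $O(h^{3/2})$. Since $\Psi_t(x)$ is continuous in $t$ uniformly in $x$, it is enough to bound $\sum_j{\rm tr}(R^{-1}\Upsilon_j)$. Divide the steps into blocks of length $\nu=\lceil h^{-1/3}\rceil$, and freeze $R^{-1}$ at the start of each block. By the Cauchy--Schwarz inequality, freezing costs at most
\[
C\nu\Bigl(\sum_j(h^2+|\Delta z_j|^2)\Bigr)^{1/2}\Bigl(\sum_j|\Upsilon_j|^2\Bigr)^{1/2}=O_P(\nu h^{1/2}).
\]
The frozen sum is at most $C\sum_{\rm blocks}|\sum_j\Upsilon_j|=O_P(\nu^{-1/2}+h^{1/2})$. This proves the claim.

For an upper bound, let $\bar x$ be a deterministic polynomial path. Put $x_j=\bar x(t_j)+d_j$, where
\[
d_0=0,\qquad d_{j+1}=(1-h^{1/2})d_j+G\,\Delta Y_j .
\]
As $Y$ is a martingale, $\E|d_{j+1}|^2\le(1-h^{1/2})^2\E|d_j|^2+Ch$. Hence $\E|d_j|^2\le Ch^{1/2}$. Since $h\Sigma u_j=\Delta\bar x_j-h^{1/2}d_j-hb$, we get $\E\sum|hu_j|^2\le Ch^{1/2}$ and $\sum|\Delta x_j|^2=O_P(1)$. So $\cJ_N(x)\to\int_0^T\Psi_t(\bar x_t)\,dt$ in probability. The function $\Psi$ is bounded and uniformly continuous. Therefore the infimum of these limits, over polynomials with rational coefficients, is $\int_0^T\inf\Psi_t\,dt$. Using finitely many polynomials at a time gives
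\[
\min\cJ_N\le\int_0^T\inf\Psi_t\,dt+o_P(1).
\]
Since $\varphi$ and $\Theta$ are bounded below, \eqref{JN} now shows that $\sum|hu_j|^2=O_P(1)$ for the minimizer. Hence $\sum|\Delta\hat x^N_j|^2=O_P(1)$. The claim then gives $\min\cJ_N\ge\int_0^T\Psi_t(\hat x^N_t)\,dt-o_P(1)$, and both assertions follow.\eop

\noindent{\bf Example 3.}
Take $\Theta=0$, so that $\hat x^N=x^N$. When $s=1$, the theorem says that the estimate seeks the largest value of $R$, whatever the value of $X_t$. For instance, let $n=1$, $\mu=0$, $Y_0=0$ and $\sigma={\rm diag}(1,R^{1/2})$, with
\[
R=2+\frac{2x}{1+x^2}\,\sin y .
\]
Then $Y$ is a time-changed Brownian motion, and $x^N_t\to{\rm sgn}(\sin Y_t)$ in $dt\times dP$-measure. Almost surely this limit takes each of the values $\pm1$ on a set of positive measure, so it has no continuous version. The compactness assertion of Theorem \ref{main}(i) therefore fails.

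\medskip\noindent{\sc Remark.}
Take instead $\Theta=\log\det R$. Then $\Psi_t(x)-\inf\Psi_t=\sum(\omega-1-\log\omega)$, the sum being over the eigenvalues $\omega$ of $R(t,x,Y_t)^{-1}R(t,X_t,Y_t)$. So $R(t,\hat x^N_t,Y_t)\to R(t,X_t,Y_t)$ in $L^2(dt)$, in probability. The modified estimate thus recovers the information carried by the quadratic variation of $Y$.

\section{Conclusions.}\label{S7}

When the covariance of the observation does not involve the hidden state, least-action filtering has a high-frequency limit along the actual observation path. The limit is still found by shooting, but the Hamiltonian needs the correction in \eqref{Ham}. For an observable model, uniqueness and non-degeneracy hold with probability one, on every finite horizon. The discretization error, divided by $h^{1/2}$, is then asymptotically mixed Gaussian. When the covariance does involve the hidden state, the likelihood is governed to leading order by a pointwise problem. We have not determined the finer asymptotics in that case.

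\appendix
\section{Appendix}\label{app}

We assume (R) throughout. The first lemma confines the discrete minimizers to a bounded set. The second compares \eqref{symp} with \eqref{char} on that set.

\begin{lemma}\label{bounds}
Almost surely $\limsup V_N\le V$. Moreover, there is a finite random variable $C_*$ such that, for every $N$, we have $|V_N|\le C_*$, and every minimizer of $J_N$ satisfies $|x_j|\le C_*$ and $|p_j|\le C_*$ for all $j$.
\end{lemma}

\pf In this proof constants may be random, but they do not depend on $N$, $\xi$ or $u$. Fix $\alpha\in(\frac13,\frac12)$ and $\kappa\in(1/\alpha,3)$. Between two grid points $t,t'$, the It\^o iterated integral of $Y$ and the left-point iterated sum differ by the increment of the process $\cY^N$ of Section \ref{S5}. By Burkholder's inequality,
\[
\|\cY^N_t-\cY^N_{t'}\|_{L^q}\le C_qh^{1/2}|t-t'|^{1/2}\le C_qh^{1-2\alpha}|t-t'|^{2\alpha},
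\]
with $C_q$ deterministic. Take $q$ large, and use a union bound and the Borel--Cantelli lemma. We find that, almost surely, the maximum of $|\cY^N_t-\cY^N_{t'}|/|t-t'|^{2\alpha}$ over distinct grid points tends to zero. The It\^o lift is $\alpha$-H\"older. So the lifted step approximations of $Y$ are bounded in $1/\alpha$-variation, and converge uniformly to the It\^o lift. Compare \cite{AKLP}.

Now adjoin the step paths $t_j$ and $U_j=\sum_{i<j}hu_i$. Consider any of the new iterated sums over an interval. After a summation by parts if necessary, it is bounded by the oscillation of $(t,Y,U)$ times the total variation of $(t,U)$ on that interval. Hence, on any block of consecutive steps, the rough path norm of $(t,Y,U)$ is bounded in terms of the sum of $h|u_j|$ over the block. Let $I_j=\sum_{i<j}(h\ell+c\cdot\Delta Y_i)$. Then $(w,x,I)$ is an Euler recursion with $C^\infty_b$ coefficients driven by $(t,Y,U)$, so (F1) applies to it.

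Given $u\in L^2$, let $u^N_j$ be its average over $[t_j,t_{j+1}]$. The corresponding lifts are bounded in $1/\alpha$-variation and converge uniformly, the new iterated sums being Riemann--Stieltjes sums. By interpolation they converge in $\kappa$-variation. Also $\sum h|u^N_j|^2\to\int|u|^2dt$. So (F1) gives $J_N(\xi,u^N)\to J(\xi,u)$, and therefore $\limsup V_N\le V$.

Next let $(u_j)$ be arbitrary. Cut the steps into blocks, ending a block as soon as the sum of $h|u_j|$ over it exceeds $1$. There are at most $1+\sum h|u_j|$ blocks. On a block with its last step removed, the increment of $I$ is bounded, by (F1) and comparison with the zero driver. The last step adds $h\ell+c\cdot\Delta Y_j$, which is bounded too. Thus $|I_N|\le C(1+\sum h|u_j|)$, and so
\[
J_N(\xi,u)\ge\varphi(\xi)+\tfrac14\sum_jh|u_j|^2-C,\qquad J_N(0,0)\le C .
\]
Hence $V_N$ is bounded, as are $|\xi|$ and $\sum h|u_j|^2$ for all minimizers. By (F1), so is $\max|x_j|$.

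Finally, change one control $u_j$ of a minimizer by a small vector $e$. This changes $x_{j+1}$ by $h\Sigma e$, and so by (F1) it changes $I_N$ by at most $Ch|e|$. The quadratic cost changes by $hu_j\cdot e+\half h|e|^2$. Minimality forces $|u_j|\le C$. This bounds $p_{j+1}=\Sigma^{-1}u_j$, and $p_0=\nabla\varphi(\xi)$ is bounded because $\xi$ is.\eop

The events $\Omega_r=\{C_*\le r\}$ increase to an event of probability one. Fix an integer $r$, and let $\cK_r=\{|x|\le r,\,|p|\le r\}$. Choose a smooth compactly supported function $\chi(x,p)$ equal to $1$ on $\cK_{r+3}$. For $\delta\in\R^{1+s}$ put $\cH=\chi\,(K\delta^0+H_k\delta^k)$. If $\delta_0>0$ is small enough and $|\delta|\le2\delta_0$, the contraction principle shows that
\[
\gamma'=\gamma+\XX_{\cH}(w,x,p')
\]
has a unique solution $\gamma'=[x';p';A']$. Let $\psi(w,\gamma,\delta)$ be $\gamma'-\gamma$ multiplied by a smooth cut-off in $\delta$, which equals $1$ for $|\delta|\le\delta_0$ and is supported in $|\delta|<2\delta_0$. Then $\psi\in C^\infty_b$ and $\psi(w,\gamma,0)=0$.

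Write $\psi_m$ and $\psi_{kl}$ for the first and second $\delta$-derivatives of $\psi$ at $\delta=0$, and set
\[
e_{lk}=\psi_{kl}-(\partial_{y^l}+\psi_l\cdot\partial_\gamma)\psi_k .
\]
The \emph{truncated scheme} $\gamma^N(\xi)$ and \emph{truncated flow} $\gamma(\xi)$ both start from $\gamma_0(\xi)$, and satisfy
\begin{align}
\gamma^N_{j+1}&=\gamma^N_j+\psi(w_{t_j},\gamma^N_j,\Delta w_j),\label{ts}\\
d\gamma_t&=\psi_k\,dY^k_t+(\psi_0+\half R^{kl}\psi_{kl})\,dt .\label{tf}
\end{align}
For fixed $\xi$ both are adapted. Let $\Xi_t(\xi)$ be the Jacobian of the flow \eqref{tf}, and let $\YY_j=\Delta\cY^N_j$. As usual for $C_b^\infty$ coefficients, the derivatives of the flow and $\Xi^{-1}$ have suprema in time with moments of all orders.

\begin{lemma}\label{scheme}
\begin{itemize}
\item[(a)] On $\cK_{r+2}$ we have $e_{lk}=-\XX_{M_{lk}}$, and \eqref{tf} coincides with \eqref{char}.
\item[(b)] Let $\varepsilon_N=\max_j\|\gamma^N_j-\gamma_{t_j}\|_{C^1(|\xi|\le r+1)}$. Then $\|\varepsilon_N\|_{L^q}\le C_qh^{1/2}$ for every $q<\infty$.
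\item[(c)] For fixed $\xi$, uniformly in $j$,
\[
\gamma^N_j-\gamma_{t_j}=\Xi_{t_j}\sum_{i<j}\Xi_{t_i}^{-1}e_{lk}(w_{t_i},\gamma_{t_i})\YY^{lk}_i+O_P(h).
\]
\end{itemize}
\end{lemma}

\pf (a) On $\cK_{r+2}$ we have $\psi_0=\XX_K$ and $\psi_k=\XX_{H_k}=[G_k;-\partial_xH_k;c_k]$. Put $Q_{kl}=(\partial_xG_k)^T\partial_xH_l$. Expanding the implicit equation to second order gives $\psi_{kl}=[0;Q_{kl}+Q_{lk};0]$, while
\[
(\partial_{y^l}+\psi_l\cdot\partial_\gamma)\psi_k=[D_lG_k;\,-D_l\partial_xH_k+Q_{kl};\,D_lc_k].
\]
Since $\partial_xM_{lk}=D_l\partial_xH_k+Q_{lk}$, subtraction gives $e_{lk}=-\XX_{M_{lk}}$. The Stratonovich drift of \eqref{tf} is $\psi_0+\half R^{kl}e_{lk}$. This equals $\XX_{H_0}$, because $R$ does not depend on $x$.

\medskip\noindent(b) We use the classical local-error method of Milstein \cite{MT}. Let $\E_j$ denote conditional expectation given the past at time $t_j$. Say that an array $(\varrho_j)$, with $\varrho_j$ known at time $t_{j+1}$, has \emph{order $\beta$} if for all $q$
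\[
\|\varrho_j\|_{L^q}\le C_qh^{\beta+1/2},\qquad\|\E_j\varrho_j\|_{L^q}\le C_qh^{\beta+1}.
\]
Constants are now deterministic, and uniform in $j$, $N$ and $|\xi|\le r+1$. Suppose that $\epsilon_0=0$ and
\begin{equation}\label{rec}
\epsilon_{j+1}=\epsilon_j+T_j\epsilon_j+\varrho_j,\qquad|T_j|\le C|\Delta w_j|,\quad|\E_jT_j|\le Ch,
\end{equation}
where $T_j$ is known at time $t_{j+1}$ and $\varrho$ has order $\beta$. Split each increment into its conditional mean and a martingale difference. Burkholder's inequality gives, for $q\ge2$,
\[
\bigl\|\max_{i\le j}|\epsilon_i|\bigr\|_{L^q}^2\le Ch^{2\beta}+Ch\sum_{i<j}\|\epsilon_i\|^2_{L^q}.
\]
By Gronwall's lemma, $\|\max_j|\epsilon_j|\|_{L^q}\le Ch^\beta$.

Now expand $\psi$ in $\delta$ by Taylor's formula, and expand the integrands in \eqref{tf} by It\^o's formula. Use also $\Delta Y^k_j\Delta Y^l_j=\YY_j^{kl}+\YY_j^{lk}+\int_{t_j}^{t_{j+1}}R^{kl}dt$. The result is
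\begin{equation}\label{local}
\gamma_{t_j}+\psi(w_{t_j},\gamma_{t_j},\Delta w_j)-\gamma_{t_{j+1}}=e_{lk}(w_{t_j},\gamma_{t_j})\YY^{lk}_j+\varrho_j' .
\end{equation}
Up to a remainder which is $O(h^2)$ in every $L^q$, $\varrho'_j$ is a sum of terms of size $h^{3/2}$. Each of these is a coefficient known at time $t_j$, multiplied by an odd functional of the increments of $B$ on $[t_j,t_{j+1}]$, so it has conditional mean zero. Thus $\varrho'$ has order $1$, and the whole of \eqref{local} has order $\half$. The same is true of the $\xi$-derivatives of \eqref{local}, since differentiation only introduces derivatives of the flow as factors.

The error $\epsilon_j=\gamma^N_j-\gamma_{t_j}$ satisfies \eqref{rec}, with forcing term \eqref{local} and
\[
T_j=\int_0^1\partial_\gamma\psi(w_{t_j},\gamma_{t_j}+\theta\epsilon_j,\Delta w_j)\,d\theta .
\]
The bounds on $T_j$ hold because $\psi(w,\gamma,0)=0$ and $\E_j\Delta Y_j=0$. So $\max|\epsilon_j|=O(h^{1/2})$ in every $L^q$.

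The first and second $\xi$-derivatives of $\epsilon_j$ also satisfy \eqref{rec}, with coefficient $\partial_\gamma\psi(w_{t_j},\gamma^N_j,\Delta w_j)$. Their forcing terms consist of the derivatives of \eqref{local}, together with products of three kinds of factor: one factor obeying the bounds on $T_j$; one lower-order derivative of $\epsilon_j$; and factors known at time $t_j$ with bounded moments. By induction and H\"older's inequality, these forcing terms have order $\half$. So both derivatives are $O(h^{1/2})$ in the same sense. Integrating over $\xi$, and using the Sobolev embedding $W^{2,q}\subset C^1$ for $q>n$, proves (b).

\medskip\noindent(c) Write $\Xi_{t_{j+1}}\Xi_{t_j}^{-1}=I+T_j'$. Differentiating the one-step expansion \eqref{local} in $\gamma_{t_j}$, and using (b), shows that $T_j-T'_j$ has order $\half$. So $(T_j-T'_j)\epsilon_j$ has order $1$, and
\[
\Xi_{t_{j+1}}^{-1}\epsilon_{j+1}-\Xi_{t_j}^{-1}\epsilon_j=\Xi_{t_{j+1}}^{-1}\bigl(e_{lk}\YY^{lk}_j+\varrho''_j\bigr)
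\]
with $\varrho''$ of order $1$. Replacing $\Xi_{t_{j+1}}^{-1}$ by $\Xi_{t_j}^{-1}$ on the right costs another array of order $1$, since its term of size $h^{3/2}$ is again odd in the Brownian increments. The partial sums of an array of order $1$ are uniformly $O_P(h)$, which gives (c).\eop

\noindent{\sc Proof of Theorem \ref{main}.}
By Lemma \ref{scheme}(b) and the Borel--Cantelli lemma, $\varepsilon_N$ is $O_P(h^{1/2})$, and is almost surely $o(h^\beta)$ for each $\beta<\half$. For the rates it is therefore enough to show that, almost surely on each $\Omega_r$, the errors are eventually at most a finite random multiple of $\varepsilon_N$.

Work on $\Omega_r$, with $N$ so large that $\max|\Delta w_j|\le\delta_0$. A sequence lying in $\cK_{r+2}$ then solves \eqref{symp} if and only if it is the $(x,p)$-part of a solution of \eqref{ts}. In that case the last coordinate $A^N_N(\xi)$ equals $J_N(\xi,u)$, with $u_j=\Sigma p_{j+1}$. By Lemma \ref{bounds}, any discrete minimizer is thus given by $\gamma^N(\xi_N)$, where $\xi_N=x^N_0$. It satisfies
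\[
|\xi_N|\le r,\qquad p^N_N(\xi_N)=0,\qquad A^N_N(\xi_N)=V_N .
\]

(i) The truncated flow is uniformly continuous on $[0,T]\times\{|\xi|\le r\}$, and $\varepsilon_N\to0$. So for large $N$ the path $\gamma(\xi_N)$ stays in $\cK_{r+1}$. By Lemma \ref{scheme}(a) and (F2) it is a characteristic, and Theorem \ref{shoot} gives
\[
V\le A_T(\xi_N)\le V_N+\varepsilon_N .
\]
Together with Lemma \ref{bounds}, this shows that $V$ is finite and that $V_N\to V$.

Every subsequence has a further subsequence along which $\xi_N$ converges, to $\xi^*$ say. Along it, the interpolated $\gamma^N(\xi_N)$ converge uniformly to $\gamma(\xi^*)$. This limit lies in $\cK_r$, so it is a characteristic, and $A_T(\xi^*)=V$. By Theorem \ref{shoot} it gives a minimizer of $J$.

Fix one such $\xi^*$. For all large $N$, the sequence $\gamma^N(\xi^*)$ lies in $\cK_{r+1}$, and so
\[
V_N\le A^N_N(\xi^*)\le V+\varepsilon_N .
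\]
Thus $|V_N-V|\le\varepsilon_N$ for all large $N$.

(ii) By Theorem \ref{unique}(i), $\xi^*$ is unique. The argument above applies to every choice of discrete minimizers. So all their starting points converge to $\xi^*$, and $x^N\to x^*$ uniformly.

By Theorems \ref{shoot} and \ref{unique}(ii), $p_T(\xi^*)=0$ and $\partial_\xi p_T(\xi^*)$ is invertible. Since $p^N_N\to p_T$ in $C^1$, there are a ball about $\xi^*$ and a number $c_*>0$, both random, such that for all large $N$
\[
|p^N_N(\xi)-p^N_N(\xi')|\ge c_*|\xi-\xi'|\qquad\text{for all $\xi,\xi'$ in the ball}.
\]
Hence $p^N_N$ has at most one zero in the ball, and the discrete minimizer is unique for large $N$. Moreover $c_*|\xi_N-\xi^*|\le|p^N_N(\xi^*)|\le\varepsilon_N$. Finally,
\[
\max_j|x^N_j-x^*_{t_j}|\le\varepsilon_N+|\xi_N-\xi^*|\sup_{t\le T,\,|\xi|\le r}|\partial_\xi\gamma_t(\xi)| ,
\]
which is at most a finite random multiple of $\varepsilon_N$.\eop

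\end{document}
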